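# A sharp fluctuation–learning relationship for contracting neural networks far from equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Kurikawa and Kaneko proposed that a recurrent network learns at a speed proportional to the variance of its spontaneous activity. Their derivation treats the activity as a linear system in equilibrium. Here we determine how much of the relationship survives in nonlinear networks without detailed balance. We consider smooth contracting networks with additive isotropic white noise of any strength, and the instantaneous speed of learning under a general slow plasticity rule. Suppose that the numerical range of the negative Jacobian lies everywhere in a sector of half-angle $\vartheta<\pi/2$. We prove that the speed, measured in standard deviations of the fastest-moving observable, agrees with the equilibrium formula within a factor $K(\vartheta)(1+\log R)^{2\vartheta/\pi}$ in both directions. Here $R$ is a ratio of normalized equal-time variances. The constant depends only on $\vartheta$ and tends to one as $\vartheta\to0$. The exponent $2\vartheta/\pi$ is optimal in both directions. Under contraction alone, the upper bound holds with the factor $4+\log R$. For sigmoid networks with symmetric connectivity $J$ and gain $\beta$, the two-sided relationship holds with exponent $1/2$ and a universal constant whenever $\beta\|J\|<1$.

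## I. Introduction

Variability observed before training can predict how training will proceed. People whose movements vary more along a task-relevant direction learn the task faster [1]. Animals using a brain–computer interface acquire activity patterns more readily when these lie along directions of large natural variance [2].

Kurikawa and Kaneko [3] explained such observations by a fluctuation–learning relationship. If plasticity exerts a small force $f$ on the neurons, the mean activity moves by $\mathrm{Cov}(x)f/D$, where $D$ is the noise strength. The formula is attractive because snapshots of the activity suffice to evaluate it. Its derivation, however, linearizes the network and treats it as a Langevin system with a potential. Neural dynamics have no such potential in general. Even a sigmoid network with symmetric connectivity loses detailed balance when the gains of its neurons differ. Ref. [3] notes that neural systems are far from equilibrium, and finds numerically that the formula still works in an asymmetric model. Do equal-time fluctuations determine the learning speed away from equilibrium, and how accurately?

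Existing nonequilibrium theory uses other information. Exact response formulae involve time correlations with dynamical observables or with the stationary current [4]. Fluctuation–response inequalities and their recent refinements use the statistics of whole trajectories [5–7]. The steady-state Cramér–Rao inequality [8] involves the Fisher information of the stationary law, which is itself the unknown squared speed in our problem. Other bounds control the failure of the equilibrium formula through the entropy production [9]. We know of no two-sided bound by equal-time statistics that is uniform in the dimension and the noise strength.

In the present study, we answer the question for contracting networks, in which two trajectories driven by the same noise approach each other [10]. The equilibrium formula can fail, but only by a power of a logarithm. The power is $2\vartheta/\pi$, where the angle $\vartheta$ measures the asymmetry of the Jacobian. The lower bound requires $\vartheta<\pi/2$.

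The proof has two parts. First, we show that the angle of the Jacobian passes unchanged to the generator of the stochastic dynamics, although the stationary distribution is unknown. This is a pointwise criterion for Varadhan's sector condition [11], in the spirit of the Bakry–Émery criterion for a spectral gap [12]. For linear dynamics the sector was computed in Ref. [13]. Second, we express the response and the variance through one analytic function with values in that sector. This part is a quantitative form of Kato's square root problem. We borrow the use of complex powers in a strip from Kato [14], and our extremal networks refine the idea of McIntosh's counterexample [15].

## II. The fluctuation–learning relationship far from equilibrium

### A. Setting

The activities $x\in\mathbb R^N$ obey

$$dx=b(x)\,dt+\sqrt{2D}\,dW,\qquad D>0. \tag{1}$$

The drift $b$ is smooth, and each of its derivatives of order at least one is bounded. The main examples are the rate form used in Ref. [3] and the current form:

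$$b(x)=-x+\phi(Jx+\gamma\eta),\qquad b(x)=-x+J\phi(x)+\gamma\eta . \tag{2}$$

Put $A_{ij}(x)=-\partial_jb_i(x)$. Unless stated otherwise, the network is **contracting**: for some $\kappa>0$, $w\cdot A(x)w\ge\kappa|w|^2$ for all real $x,w$. There is then a unique stationary distribution, and it has Gaussian tails. It describes the spontaneous activity, under the input if one is present. We write $\langle g\rangle$ and $\sigma_g^2$ for the stationary mean and variance of $g$.

Let $\Sigma_\vartheta=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\vartheta\}$. The network has **angle** $\vartheta\in[0,\pi/2]$ if

$$\bar w\cdot A(x)w\in\Sigma_\vartheta\qquad\text{for all }x\in\mathbb R^N,\ w\in\mathbb C^N. \tag{3}$$

The same then holds for $A^T$. Angle zero means that $b$ is a gradient, so the network is in equilibrium. Every contracting network has angle $\pi/2$. Throughout,

$$\alpha=2\vartheta/\pi .$$

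As in Ref. [3], learning is slow enough that the activity remains stationary. A plasticity rule thus produces a family of drifts $b_s$, indexed by the learning time $s$, with $b_0=b$. We assume that $b_s$ is locally Lipschitz, that $|b_s-b|\le C|s|(1+|x|)$, and that $(b_s-b)/s\to F$ locally uniformly. These conditions hold for any differentiable change of $J$ or $\eta$ in Eq. (2) when $\phi'$ is bounded. We call $F$ the **drive**.

Let $\mathcal S$ be the smooth functions that, together with all their derivatives, have polynomial growth. The **learning speed** of an observable $g\in\mathcal S$ is

$$v(g)=\frac{d}{ds}\langle g\rangle_s\Big|_{s=0}.$$

Three quantities enter the relationship. Given the drive, each depends only on the equal-time distribution.

- The **conjugate observable** $U$ is the potential that best approximates the drive. That is, $\nabla U$ is the orthogonal projection of $F$ onto the closure of $\{\nabla g:g\in\mathcal S\}$ in the norm $\langle|\cdot|^2\rangle^{1/2}$. For a constant drive $f$, it is $U=f\cdot x$. We assume $\nabla U\ne0$, since otherwise $v$ vanishes.
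- The largest normalized variance, or Poincaré constant, is $V=\sup_g\sigma_g^2/\langle|\nabla g|^2\rangle$. We will see that $V\le D/\kappa$.
- The **dynamic range** is $R=V\langle|\nabla U|^2\rangle/\sigma_U^2\ge1$.

In equilibrium, $v(g)=\mathrm{Cov}(g,U)/D$. For a linear observable and a constant drive, this is the formula of Ref. [3]. If $U\notin\mathcal S$, we define $v(U)$ by the continuous extension in Eq. (9) below.

### B. The general relationship

**Theorem 1.** *Consider a contracting network (1) and a drive $F$.*

*(i) For every real $g\in\mathcal S$,*

$$|v(g)|\le(4+\log R)\,\frac{\sigma_g\sigma_U}{D}.$$

*(ii) If the network has angle $\vartheta<\pi/2$, then for every real $g\in\mathcal S$,*

$$|v(g)|\le\Lambda\,\frac{\sigma_g\sigma_U}{D},\qquad v(U)\ge\frac1\Lambda\,\frac{\sigma_U^2}{D},\qquad \Lambda=K(\vartheta)(1+\log R)^{2\vartheta/\pi}. \tag{4}$$

*The constant $K(\vartheta)$ depends only on $\vartheta$, and $K(\vartheta)\to K(0)=1$ as $\vartheta\to0$.*

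Under (ii), the overall speed $\sup_g|v(g)|/\sigma_g$ therefore lies between $\sigma_U/(\Lambda D)$ and $\Lambda\sigma_U/D$.

The covariance formula also follows, with an error term. By Eq. (4) and the Riesz theorem, $v(g)=\mathrm{Cov}(g,\tilde U)/D$ for some $\tilde U$ with $\sigma_{\tilde U}\le\Lambda\sigma_U$ and $\mathrm{Cov}(U,\tilde U)\ge\sigma_U^2/\Lambda$. Expanding the variance of $\tilde U-U$ gives

$$\left|v(g)-\frac{\mathrm{Cov}(g,U)}D\right|\le\left(\Lambda^2+1-\frac2\Lambda\right)^{1/2}\frac{\sigma_g\sigma_U}{D}.$$

For a constant drive, the covariance matrix alone is enough. Write $\mathrm{Var}_\xi=\xi\cdot\mathrm{Cov}(x)\xi$ for a unit vector $\xi$.

**Theorem 2.** *Consider a contracting network of angle $\vartheta<\pi/2$, with the constant drive $F=\xi$. Then*

$$\frac1{\Lambda'}\frac{\mathrm{Var}_\xi}{D}\le v(\xi\cdot x)\le\Lambda'\frac{\mathrm{Var}_\xi}{D},\qquad \Lambda'=K'(\vartheta)\left(1+\log\frac{\operatorname{tr}\mathrm{Cov}(x)}{\mathrm{Var}_\xi}\right)^{2\vartheta/\pi},$$

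*where $K'$ depends only on $\vartheta$. The upper bound also holds for $\vartheta=\pi/2$.*

The rest of this section, with Appendices 1 and 2, proves Theorem 1. Theorem 2 is proved in Appendix 3.

### C. From the Jacobian to the stationary dynamics

Let $X_t^x$ be the solution of Eq. (1) started at $x$. Put $P_tg(x)=\mathbb E\,g(X_t^x)$ and $L=D\Delta+b\cdot\nabla$, where $\mathbb E$ averages over the noise.

Since the noise is additive, the derivatives of $X_t^x$ in $x$ solve ordinary differential equations. Contraction and variation of constants give, for every realization of the noise,

$$\|\partial_xX_t^x\|\le e^{-\kappa t},\qquad\|\partial_x^2X_t^x\|\le Ce^{-\kappa t}. \tag{5}$$

Higher derivatives are bounded on bounded time intervals. Hence $P_t$ preserves $\mathcal S$, and $|\nabla P_tg|\le e^{-\kappa t}P_t|\nabla g|$. We also have the commutation rule

$$\nabla Lg=L\nabla g-A^T\nabla g. \tag{6}$$

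**Theorem 3.** *Consider a contracting network. For complex $f\in\mathcal S$, put $Z_t(x)=\nabla_x[f(X_t^x)]$. Then*

$$\langle\bar f\,(-Lf)\rangle=2D\int_0^\infty\big\langle\mathbb E[\bar Z_t\cdot A^TZ_t]\big\rangle\,dt, \tag{7}$$

*where $A$ is evaluated at the starting point $x$. In particular, if the network has angle $\vartheta$, then $\langle\bar f(-Lf)\rangle\in\Sigma_\vartheta$.*

*Proof.* Drive two copies of the network by the same noise, and set $G_t(x,y)=\mathbb E[\bar f(X_t^x)f(X_t^y)]$. This function is smooth, with derivatives of polynomial growth. It solves the backward equation

$$\partial_tG=\mathcal LG,\qquad\mathcal L=L_x+L_y+2D\,\nabla_x\cdot\nabla_y .$$

For any such function $H(x,y)$, the chain rule gives $(\mathcal LH)(x,x)=L[H(x,x)]$. The stationary mean of this expression is zero. Moreover, Eq. (6) gives

$$L_y\mathcal L-\mathcal LL_y=2D\,\nabla_x\cdot A(y)^T\nabla_y .$$

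Define $I(t)=-\langle(L_yG_t)(x,x)\rangle$. Combining these two facts, with $H=L_yG_t$, we obtain

$$I'(t)=-\langle(L_y\mathcal LG_t)(x,x)\rangle=-2D\big\langle\mathbb E[\bar Z_t\cdot A^TZ_t]\big\rangle .$$

Now $I(0)=\langle\bar f(-Lf)\rangle$. Each term of $L_y[f(X_t^y)]$ contains a first or second derivative of the flow, and $X_t^x$ is stationary when $x$ is. Thus Eq. (5) gives $I(t)=O(e^{-\kappa t})$, and integration proves Eq. (7). The last assertion holds because $\Sigma_\vartheta$ is a closed convex cone. ∎

### D. Response and variance in the space of gradients

As in the Helffer–Sjöstrand representation [16], we work with gradients. Set $(f,g)=\langle\nabla\bar f\cdot\nabla g\rangle$ and $\|g\|^2=(g,g)$. Let $\mathcal H$ be the completion of $\mathcal S$, modulo constants, in this norm.

Stationarity gives $\|P_tg\|\le e^{-\kappa t}\|g\|$ and $\frac d{dt}\langle|P_tg|^2\rangle=-2D\|P_tg\|^2$. Therefore

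$$\sigma_g^2=2D\int_0^\infty\|P_tg\|^2dt, \tag{8}$$

and $V\le D/\kappa$. The usual linear response formula, justified in Appendix 1, reads

$$v(g)=(U,Bg),\qquad B=\int_0^\infty P_t\,dt . \tag{9}$$

The semigroup $P_t$ is strongly continuous on $\mathcal H$. Write its generator as $-\mathcal A$, so that $B=\mathcal A^{-1}$. The subspace $\mathcal S$ is dense and invariant, hence a core, and $\mathcal A=-L$ on it. For $w=\nabla g$, Eq. (6) gives

$$(g,\mathcal Ag)=\langle\bar w\cdot A^Tw\rangle+\sum_i\langle\bar w_i(-Lw_i)\rangle\in\Sigma_\vartheta . \tag{10}$$

The first term lies in the sector by assumption, and the others by Theorem 3. Finally, for $u\in\mathcal S$,

$$D\|u\|^2=\operatorname{Re}\langle\bar u(-Lu)\rangle\le\sqrt V\,\|u\|\,\sigma_{\mathcal Au}.$$

Since $\mathcal S$ is a core,

$$\|Bg\|\le\frac{\sqrt V}{D}\,\sigma_g\le\frac VD\|g\|. \tag{11}$$

Choose the units of activity and time so that $D=V=1$. Theorem 1 then follows from the next lemma.

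**Lemma 4.** *Let $T_t=e^{-t\mathcal A}$ be a strongly continuous semigroup on a real Hilbert space, with $\|T_t\|\le e^{-\kappa t}$ for some $\kappa>0$. Put $B=\mathcal A^{-1}$ and $\sigma_g^2=2\int_0^\infty\|T_tg\|^2dt$. Assume that $\|B\|\le1$ and that $\sigma_g\le\|g\|$ for all $g$. For $U\ne0$, put $R=\|U\|^2/\sigma_U^2$.*

*(i) For all $g$, $|(U,Bg)|\le(4+\log R)\sigma_U\sigma_g$.*

*(ii) If the numerical range of the complexification of $\mathcal A$ lies in $\Sigma_\vartheta$ with $\vartheta<\pi/2$, then $|(U,Bg)|\le\Lambda\sigma_U\sigma_g$ and $(U,BU)\ge\sigma_U^2/\Lambda$, with $\Lambda$ as in Eq. (4).*

Part (i) is proved in Appendix 2.

### E. Proof of the two-sided bound

We prove Lemma 4(ii) for $\vartheta>0$. The case $\vartheta=0$ follows by letting $\vartheta\to0$.

The numerical range of $B$ also lies in $\Sigma_\vartheta$. Put $n(h)^2=\operatorname{Re}(h,Bh)\le\|h\|^2$ and $M=\sec\vartheta$. We can write $B=H^{1/2}(1+iQ)H^{1/2}$, where $H=\operatorname{Re}B$ and $Q$ is self-adjoint with $\|Q\|\le\tan\vartheta$. Consequently

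$$|(h,Bh')|\le M\,n(h)\,n(h'),\qquad\|Bh\|\le M\,n(h). \tag{12}$$

Fix a real unit vector $g$, and put $\chi=(g,Bg)$. Since $B$ is injective, Eq. (12) gives $0<\chi\le1$. The first three steps compare $\chi$ with $\sigma_g^2$.

#### 1. An analytic function with values in the sector

For $\operatorname{Re}z>0$, the fractional powers of $B$ are $B^z=\Gamma(z)^{-1}\int_0^\infty t^{z-1}T_t\,dt$. They satisfy $B^zB^{z'}=B^{z+z'}$ [17]. Define the holomorphic function

$$\Psi(z)=(B^{1-\bar z}g,\,B^zg),\qquad0<\operatorname{Re}z<1 .$$

We claim that $\Psi$ takes values in $\Sigma_\vartheta$.

Suppose first that $g=Bh$. Then $B^zg=B^{1+z}h$ extends to the closed strip, and Stirling's formula gives $\Psi(z)=O(e^{\pi|\operatorname{Im}z|})$. For real $k$,

$$\Psi(\tfrac12+ik)=\|B^{1/2+ik}g\|^2\ge0,\qquad\Psi(1+ik)=(B^{ik}g,\,B\,B^{ik}g)\in\Sigma_\vartheta .$$

The two harmonic functions $\operatorname{Re}(e^{\pm i(\pi/2-\vartheta)}\Psi)$ are thus nonnegative on both edges of the strip $\frac12\le\operatorname{Re}z\le1$. In a strip of this width, the Phragmén–Lindelöf principle allows any exponential growth rate below $2\pi$. Both functions are therefore nonnegative inside. The identity $\Psi(1-\bar z)=\overline{\Psi(z)}$ covers the other half of the strip. The claim for general $g$ follows because the range of $B$ is dense.

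Since $\Psi(\frac12)>0$, both harmonic functions are strictly positive throughout the strip. Hence $\Psi^{1/\alpha}$ has positive real part. The map $\omega=\tan(\frac\pi2(z-\frac12))$ sends the strip conformally onto the unit disc, and the Schwarz lemma gives

$$\left|\log\frac{|\Psi(z)|}{\Psi(1/2)}\right|\le\alpha\log\frac{1+|\omega|}{1-|\omega|}.$$

The right side equals $2\vartheta|k|$ at $z=\frac12+ik$, and $\alpha\log\cot(\pi\varepsilon/2)$ at $z=1-\varepsilon$ for $0<\varepsilon\le\frac12$. At these points $\Psi$ is positive, so

$$\left|\log\frac{\Psi(1/2+ik)}{\Psi(1/2)}\right|\le2\vartheta|k|,\qquad\left|\log\frac{\Psi(1-\varepsilon)}{\Psi(1/2)}\right|\le\alpha\log\frac1\varepsilon . \tag{13}$$

#### 2. The variance is an average along the middle line

The Mellin–Plancherel theorem and $|\Gamma(\frac12+ik)|^2=\pi/\cosh\pi k$ give

$$\sigma_g^2=\int_{-\infty}^\infty\Psi(\tfrac12+ik)\,\frac{dk}{\cosh\pi k}.$$

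The weight has total mass one. Put $c(\vartheta)=\int e^{2\vartheta|k|}dk/\cosh\pi k$, which is finite and tends to one as $\vartheta\to0$. Equation (13) and Jensen's inequality give

$$c(\vartheta)^{-1}\le\frac{\sigma_g^2}{\Psi(1/2)}\le c(\vartheta). \tag{14}$$

#### 3. The response is a value near the boundary

Put $\ell=1+\log(1/\chi)$ and $\varepsilon=\alpha/(32M^2\ell)$. We show that

$$|\Psi(1-\varepsilon)-\chi|\le\alpha\chi/2. \tag{15}$$

For $\lambda>0$, let $g_\lambda=\lambda(\lambda+B)^{-1}g$, so that $g=g_\lambda+Bg_\lambda/\lambda$. Then

$$n(g_\lambda)\le M\sqrt\chi,\qquad n(g_\lambda)\le\tfrac12\sqrt\lambda,\qquad n(g-g_\lambda)\le M\sqrt\chi/\lambda . \tag{16}$$

The first bound follows from $n(g_\lambda)^2\le(g,Bg_\lambda)$ and Eq. (12). The second follows from $n(g_\lambda)^2=\lambda(g_\lambda,g-g_\lambda)\le\lambda/4$. The third follows from $\|g-g_\lambda\|\le\|Bg\|/\lambda$ and Eq. (12).

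Let $e_\lambda=g_\lambda$ for $\lambda<1$, and $e_\lambda=g_\lambda-g$ for $\lambda\ge1$. Balakrishnan's formula [17] states that

$$B^a=\frac{\sin\pi a}\pi\int_0^\infty\lambda^{a-1}B(\lambda+B)^{-1}d\lambda,\qquad 0<a<1 .$$

With $s_\varepsilon=\sin(\pi\varepsilon)/(\pi\varepsilon)$, it gives

$$B^\varepsilon g=s_\varepsilon\Big[g-\varepsilon\int_0^\infty\lambda^{\varepsilon}e_\lambda\frac{d\lambda}\lambda\Big],\qquad B^{1-\varepsilon}g=s_\varepsilon\Big[Bg+\varepsilon\int_0^\infty\lambda^{-\varepsilon}Be_\lambda\frac{d\lambda}\lambda\Big].$$

Taking the inner product and using Eq. (12),

$$|s_\varepsilon^{-2}\Psi(1-\varepsilon)-\chi|\le M(2\sqrt\chi\,E+E^2),\qquad E=\varepsilon\int_0^\infty\max(\lambda^\varepsilon,\lambda^{-\varepsilon})\,n(e_\lambda)\frac{d\lambda}\lambda .$$

Split this integral at $\chi$ and at $1$, and apply Eq. (16). Since $\varepsilon\le1/(4\ell)$, we have $\chi^{-\varepsilon}\le1.3$. Therefore

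$$E\le\varepsilon M\sqrt\chi\,\Big(2.6+1.3\log\frac1\chi+\frac43\Big)\le4\varepsilon M\ell\sqrt\chi=\frac{\alpha\sqrt\chi}{8M}.$$

It follows that $|s_\varepsilon^{-2}\Psi(1-\varepsilon)-\chi|\le17\alpha\chi/64$. Together with $1-\alpha/8\le s_\varepsilon^2\le1$, this proves Eq. (15).

By Eqs. (13)–(15), both $\chi/\sigma_g^2$ and its reciprocal are at most $K_1\ell^\alpha$, where

$$K_1=\frac{c(\vartheta)}{1-\alpha/2}\Big(\frac{32M^2}\alpha\Big)^\alpha .$$

In particular, $\ell\le1+\log(1/\sigma_g^2)+\log K_1+\log\ell$. Using $\log\ell\le\ell/2$, we get

$$\ell\le(2+2\log K_1)\big(1+\log(1/\sigma_g^2)\big).$$

Put $K_2=K_1(2+2\log K_1)^\alpha$. By homogeneity, every real $h\ne0$ satisfies

$$\max\Big(\frac{n(h)^2}{\sigma_h^2},\frac{\sigma_h^2}{n(h)^2}\Big)\le K_2\Big(1+\log\frac{\|h\|^2}{\sigma_h^2}\Big)^\alpha . \tag{17}$$

Taking $h=U$ gives the lower bound in Lemma 4(ii).

#### 4. Arbitrary observables

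Now let $g$ be any real vector. Put $\delta=\alpha/(2R)\le\frac12$, and write

$$Bg=\int_0^\delta T_tg\,dt+BT_\delta g .$$

The integral has norm at most $\sqrt{\delta/2}\,\sigma_g$. Its contribution to $|(U,Bg)|$ is thus at most $\frac12\sqrt\alpha\,\sigma_U\sigma_g$.

For $h=T_\delta g$ we have $\sigma_h\le\sigma_g$. Since $\|T_tg\|$ is nonincreasing, we also have $\|h\|^2\le\sigma_g^2/(2\delta)$. The function $y\mapsto y(1+\log(Y/y))^\alpha$ increases on $(0,Y]$. Hence Eq. (17) gives

$$n(h)^2\le K_2\,\sigma_g^2\,\big(1+\log(R/\alpha)\big)^\alpha.$$

Combining this with Eq. (12), and with Eq. (17) for $U$, proves the upper bound with

$$K(\vartheta)=MK_2\Big(1+\log\frac1\alpha\Big)^{\alpha/2}+\frac{\sqrt\alpha}2 .$$

This constant is at least $K_2$ and tends to one as $\vartheta\to0$. ∎

## III. The relationship with specific connectivity matrices

### A. Sigmoid networks

The angle of a nonlinear network can be bounded from its connectivity, uniformly up to the loss of contraction.

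**Proposition 5.** *Consider either network in Eq. (2). Let $\phi$ be smooth with bounded derivatives, with $0\le\phi'\le\beta$, and let $\beta\|J\|<1$. Then the network is contracting with $\kappa=1-\beta\|J\|$. If the matrix $I-\beta J$ has angle $\vartheta_0<\pi/2$, the network has angle $\vartheta$ given by*

$$\tan\vartheta=1+4\tan\vartheta_0 .$$

*In particular, it has angle $\pi/4$ when $J$ is symmetric.*

*Proof.* Contraction follows from $\|I-A\|\le\beta\|J\|$. Put $X=I-\operatorname{diag}(\phi')/\beta$ and $Y=I-\beta J$. Then $A=X+Y-XY$ in the rate form, and $A=X+Y-YX$ in the current form.

For $w\in\mathbb C^N$, let $a=\bar w\cdot Xw$ and $c=\operatorname{Re}(\bar w\cdot Yw)$. Since $0\le X\le I$, we have $|Xw|^2\le a$. Since $\|I-Y\|\le1$, both $|Yw|^2$ and $|Y^Tw|^2$ are at most $2c$. The contribution $p$ of the product term therefore satisfies

$$|p|\le\sqrt{2ac}\le(a+c)/\sqrt2.$$

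Thus $a+c-p$ lies in $\Sigma_{\pi/4}$ and has real part at least $c/4$. The remaining part of $\bar w\cdot Aw$ is imaginary, with modulus at most $c\tan\vartheta_0$. ∎

The random symmetric matrix of Ref. [3] has $\|J\|\to\sqrt2$ as $N\to\infty$. Hence, with probability tending to one, Theorems 1 and 2 apply at every fixed gain $\beta<1/\sqrt2$. The exponent is $1/2$, and the constants do not depend on the gain, the input or the noise. The asymmetric pre-embedded model of Ref. [3] is covered when $\beta\|J\|<1$.

### B. Hebb-type learning

Take the current form under the assumptions of Proposition 5. Consider the rule

$$\frac{dJ}{ds}=\frac{\xi\,\langle\phi(x)\rangle^T}{\tau_JN},$$

with a unit target $\xi$ and a learning time constant $\tau_J$. Assume that the mean response $m=\langle\phi(x)\rangle$ is nonzero.

**Corollary 6.** *The overlap with the target changes at the rate*

$$v(\xi\cdot x)=\frac{|m|^2\,\mathrm{Var}_\xi}{DN\tau_J}\,(c_\xi+e),\qquad\Lambda_0^{-1}\le c_\xi\le\Lambda_0,\qquad|e|\le\frac{\beta\sqrt{3D}}{\kappa|m|},$$

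*where $\Lambda_0=K(\vartheta)(1+\log(3/\kappa))^{2\vartheta/\pi}$.*

*Proof.* Let $g=\xi\cdot x$. Since $\|A\|\le2$, Eq. (5) gives $\|\partial_xX_t^x-I\|\le2t$, and so $\|P_tg\|\ge1-2t$. Equation (8) then gives $\mathrm{Var}_\xi\ge D/3$. The constant drive $\xi$ therefore has $R\le3/\kappa$.

The actual drive is

$$F=\frac{|m|^2}{\tau_JN}(1+\zeta)\,\xi,\qquad\zeta=\frac{m\cdot(\phi(x)-m)}{|m|^2},$$

and $\sigma_\zeta\le\beta\sqrt V/|m|$. Theorem 1 applied to the constant part gives $c_\xi$. By Eqs. (9) and (11), the other part gives $|e|\le\beta V/(\sigma_g|m|)$. Insert $V\le D/\kappa$ and $\sigma_g^2\ge D/3$. ∎

If $|m|$ is of order $\sqrt N$ and the other parameters are fixed, then $e=O(N^{-1/2})$. This recovers the law of Ref. [3], squared response times variance along the target, within the factor $\Lambda_0$ and without linearizing the network.

### C. Networks that attain the bounds

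**Theorem 7.** *For every $\vartheta\in(0,\pi/2]$ there are contracting linear networks $b(x)=-Ax$ of angle $\vartheta$, with constant unit drives $\xi$, such that $R\to\infty$ and*

$$\frac{D\,v(\xi\cdot x)}{\mathrm{Var}_\xi}\ge c\,(\log R)^{2\vartheta/\pi}.$$

*For $\vartheta<\pi/2$ there are also such networks for which this ratio is at most $C(\log R)^{-2\vartheta/\pi}$. In both families $R\asymp\operatorname{tr}\mathrm{Cov}(x)/\mathrm{Var}_\xi$. All constants are positive and depend only on $\vartheta$.*

*Proof.* Let $q=1/2$. Take $\nu=-\alpha$ for the first family and $\nu=\alpha$ for the second. Identify $\mathbb R^N$ isometrically with the real polynomials $p(z)=\sum_{j<N}p_jz^j$, with the norm

$$|p|^2=\int_{-\pi}^\pi|p(e^{i\varphi})|^2\,|1-qe^{i\varphi}|^{2\nu}\frac{d\varphi}{2\pi}\asymp\sum_j|p_j|^2 .$$

Define $(Bp)(z)=p(q^2z)$, and let $A^T=B^{-1}$.

*The angle.* Let $p$ be complex, and let $p^*$ have the conjugate coefficients. The inner product $(p,Bp)$ is the constant Laurent coefficient of

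$$p^*(1/z)\,p(q^2z)\,(1-qz)^\nu(1-q/z)^\nu .$$

Replacing $z$ by $z/q$ does not change this coefficient. For $\nu>-1$ we may then integrate on the unit circle:

$$(p,Bp)=\int_{-\pi}^\pi|p(qe^{i\varphi})|^2S(e^{i\varphi})\frac{d\varphi}{2\pi},\qquad S(z)=(1-z)^\nu(1-q^2/z)^\nu . \tag{18}$$

On that circle, $(1-z)(1-q^2/z)$ has real part $(1+q^2)(1-\cos\varphi)$. Hence $S\in\Sigma_\vartheta$ and $\operatorname{Re}S>0$ for $z\ne1$. It follows that $B$, and therefore $A$, has angle $\vartheta$ and a positive definite symmetric part. For $\nu=-1$, positive definiteness follows from Fatou's lemma as $\nu\downarrow-1$, and no further angle condition is needed.

*The variance.* The monomials are eigenvectors of $B$, with eigenvalues $q^{2j}$. By the equivalence of norms,

$$\mathrm{Var}(p\cdot x)=2D\int_0^\infty|e^{-tB^{-1}}p|^2dt\asymp D\sum_jp_j^2q^{2j}.$$

The stationary law is Gaussian, so $V=\|\mathrm{Cov}(x)\|\asymp D$. Likewise $\operatorname{tr}\mathrm{Cov}(x)\asymp D$.

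Choose $p_j=q^{-j}$ and $\xi=p/|p|$. Then $R\asymp4^N/N$, and the ratio in the theorem is comparable to $(p,Bp)/N$.

*The response.* For $\nu=-\alpha$, the Laurent coefficients $S_k$ are nonnegative. The binomial series gives $S_k\ge c(k+1)^{\alpha-1}$ for $k\ge0$. Therefore

$$(p,Bp)=\sum_{i,j<N}S_{i-j}\ge c'N^{1+\alpha}.$$

For $\nu=\alpha<1$, Eq. (18) gives

$$(p,Bp)\le C\int_0^\pi\min(N^2,\varphi^{-2})\,\varphi^\alpha\,d\varphi\le C'N^{1-\alpha}.$$

Since $\log R\asymp N$, both claims follow. ∎

Multiplying $A$ by a small positive number changes neither the ratio nor $R$. These examples can thus be put in the form (2), with linear $\phi$ and $\|J\|<1$.

Two neurons suffice to show that the hypotheses are needed. Take $\xi=(1,0)$.

- For $A=\begin{pmatrix}1&\omega\\-\omega&1\end{pmatrix}$, the covariance is $DI$ and $R=1$, but $v(x_1)=1/(1+\omega^2)$. Contraction alone gives no lower bound.
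- For $A=\begin{pmatrix}1&-\epsilon\\-1&\epsilon+\epsilon^2\end{pmatrix}$ with $\epsilon\downarrow0$, the network is stable but not contracting. The Lyapunov equation gives $\mathrm{Var}_\xi\to3D$ and $V\sim2D/\epsilon^2$, whereas $v(x_1)=1+1/\epsilon$. The equilibrium formula fails by a factor of order $\sqrt R$.

## IV. Discussion

The fluctuation–learning relationship does not require detailed balance. In contracting networks whose angle is bounded away from $\pi/2$, equal-time fluctuations determine the learning speed up to a factor of order $(1+\log R)^{2\vartheta/\pi}$, and this order cannot be improved. The elementary estimate (11) gives only an upper bound with the factor $\sqrt R$. The difference matters most when the variances span many orders of magnitude, as they do for activity confined near a low-dimensional manifold.

The two directions of the relationship need different conditions. Small variance limits the learning speed in every contracting network. Large variance guarantees a large speed only when the asymmetry is controlled, because rapid rotation can sustain fluctuations while cancelling a steady drive. Theorem 3 shows that condition (3) limits such rotation for every observable, including nonlinear ones: the whole numerical range of $-L$ lies in $\Sigma_\vartheta$.

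Our results concern the instantaneous speed under slow plasticity. They apply at each stage of learning at which the hypotheses hold, using the fluctuations at that stage. They do not by themselves give the total learning time from the initial fluctuations. Contraction excludes multistable and chaotic networks, and we have not treated state-dependent noise. The last example shows that ordinary stability cannot replace contraction, so extending the relationship to those settings will require a different structural condition.

## References

[1] H. G. Wu, Y. R. Miyamoto, L. N. Gonzalez Castro, B. P. Ölveczky, and M. A. Smith, Nat. Neurosci. **17**, 312 (2014).

[2] P. T. Sadtler et al., Nature **512**, 423 (2014).

[3] T. Kurikawa and K. Kaneko, *Fluctuation-learning relationship in neural networks*, arXiv:2409.13597.

[4] G. S. Agarwal, Z. Phys. **252**, 25 (1972); M. Baiesi, C. Maes, and B. Wynants, Phys. Rev. Lett. **103**, 010602 (2009); U. Seifert and T. Speck, EPL **89**, 10007 (2010).

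[5] A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).

[6] H.-M. Chun, E. Kwon, H. Park, and J. S. Lee, *Fluctuation-response theory for nonequilibrium Langevin dynamics*, arXiv:2601.16387.

[7] T. Van Vu, V. T. Vo, R. Bao, and K. Saito, *Exact finite-time fluctuation-response relations for Markov processes: A martingale framework*, arXiv:2611.26267.

[8] S. Liu, R. Chetrite, and A. C. Barato, *Cramer-Rao inequality generalizes the equilibrium energy fluctuation-response relation to nonequilibrium steady states*, arXiv:2608.23455.

[9] J. Gu, *Spectral fluctuation-dissipation-response inequalities*, arXiv:2604.20362.

[10] W. Lohmiller and J.-J. E. Slotine, Automatica **34**, 683 (1998).

[11] S. R. S. Varadhan, Ann. Inst. H. Poincaré Probab. Statist. **31**, 273 (1995).

[12] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

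[13] R. Chill, E. Fašangová, G. Metafune, and D. Pallara, J. London Math. Soc. **71**, 703 (2005).

[14] T. Kato, J. Math. Soc. Japan **13**, 246 (1961).

[15] A. McIntosh, Proc. Amer. Math. Soc. **32**, 430 (1972).

[16] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).

[17] M. Haase, *The Functional Calculus for Sectorial Operators* (Birkhäuser, 2006).

[18] F.-Y. Wang, Probab. Theory Relat. Fields **109**, 417 (1997); *Analysis for Diffusion Processes on Riemannian Manifolds* (World Scientific, 2014).

## Appendix 1: The response formula

For small $s$, the assumptions give $x\cdot b_s(x)\le C-\kappa|x|^2/2$. The stationary laws therefore exist, and each of their moments is bounded uniformly in $s$.

For $g\in\mathcal S$, stationarity under $b_s$ gives $\langle LP_tg\rangle_s=-\langle(b_s-b)\cdot\nabla P_tg\rangle_s$. Integrating over $t$,

$$\langle g\rangle_s-\langle g\rangle=\int_0^\infty\langle(b_s-b)\cdot\nabla P_tg\rangle_s\,dt .$$

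We have $|\nabla P_tg(x)|\le Ce^{-\kappa t}(1+|x|)^k$ for some $k$. The right side is thus $O(s)$, so the stationary laws converge weakly as $s\to0$. Divide by $s$. The moment bounds and dominated convergence give

$$v(g)=\int_0^\infty\langle F\cdot\nabla P_tg\rangle\,dt .$$

Here $F$ is paired only with gradients, so it can be replaced by $\nabla U$. This is Eq. (9). ∎

## Appendix 2: The upper bound under contraction alone

We prove Lemma 4(i). By density, we may take $U$ and $g$ in the domain of $\mathcal A$.

The form $[h,h']=(\mathcal Ah,h')+(h,\mathcal Ah')$ is positive semidefinite. Write $[h]$ for its seminorm. Since $[T_th]^2=-\frac d{dt}\|T_th\|^2$,

$$\int_0^\infty[T_th]^2dt=\|h\|^2,\qquad\int_0^\infty t\,[T_th]^2dt=\frac{\sigma_h^2}2,\qquad\|T_1h\|^2\le\frac{\sigma_h^2}2 .$$

Put $u=Bg$. Because $\|B\|\le1$, we have $[T_1u]^2=2(T_1g,BT_1g)\le\sigma_g^2$. For $0<t\le1$, write $T_tu=T_1u+\int_t^1T_{t'}g\,dt'$. The Cauchy–Schwarz inequality gives

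$$[T_tu]\le\sigma_g\Big(1+\sqrt{\tfrac12\log(1/t)}\Big)\le\sigma_g\sqrt{2+\log(1/t)} .$$

Now use the identity

$$(U,u)=(T_1U,T_1u)+\int_0^1[T_tU,T_tu]\,dt .$$

The first term has modulus at most $\sigma_U\sigma_g/2$. For the second, put $a=1/(2R)$ and $l=\log(2R)$. Then

$$\int_0^1(t+a)[T_tU]^2dt\le\sigma_U^2,\qquad\int_0^1\frac{2+\log(1/t)}{t+a}\,dt\le3+3l+\frac{l^2}2\le\frac{(l+3)^2}2,$$

where the second integral is split at $t=a$. Another application of Cauchy–Schwarz gives

$$|(U,Bg)|\le\Big(\frac12+\frac{l+3}{\sqrt2}\Big)\sigma_U\sigma_g\le(4+\log R)\,\sigma_U\sigma_g .\qquad∎$$

## Appendix 3: The relationship in terms of the covariance matrix

We prove Theorem 2. Choose the origin and the units so that $\langle x\rangle=0$ and $D=\operatorname{tr}\mathrm{Cov}(x)=1$. Every 1-Lipschitz function $f$ then has $\sigma_f\le1$. In this appendix, $c$, $C$ and $C_0$ are universal positive constants.

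We use two standard inequalities [18]. They hold for Eq. (1) with $D=1$ whenever $A+A^T\ge0$, and do not require reversibility. The first is Wang's Harnack inequality,

$$(P_tf(x))^2\le P_t(f^2)(y)\,e^{|x-y|^2/(2t)}.$$

The second is Gaussian concentration of the transition law: for 1-Lipschitz $f$,

$$P_te^{\lambda f}\le\exp(\lambda P_tf+\lambda^2t).$$

**Decay of linear observables.** Divide the Harnack inequality by its exponential factor and average over stationary $y$. Jensen's inequality gives

$$(P_tf(x))^2\le\langle f^2\rangle\, e^{(|x|^2+1)/(2t)}.$$

This bounds the $L^2$ norm of the transition density relative to the stationary law. That density has mean one, so

$$|P_tf(x)-\langle f\rangle|\le\sigma_f\big(e^{(|x|^2+1)/(2t)}-1\big)^{1/2}.$$

If $f$ is 1-Lipschitz, then so is $P_tf$. For $\rho>0$ and $t_\rho=3(\rho^2+1)$, it follows that

$$|P_{t_\rho}f(x)-\langle f\rangle|\le\tfrac12\sigma_f+(|x|-\rho)_+ . \tag{19}$$

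Take $f(x)=|x|$ and $\rho=4$. Then $P_{51}f\le\max(f,4)-\frac52$. With $\lambda=1/51$, the concentration inequality gives

$$P_{51}e^{\lambda f}\le e^{-\lambda}e^{\lambda f}+e^{3\lambda}.$$

Taking stationary means, which are finite, yields $\langle e^{\lambda|x|}\rangle\le C$. Hence $\langle(|x|-\rho)_+^2\rangle^{1/2}\le Ce^{-c\rho}$.

Equation (19) now shows that $\sigma_{P_{t_\rho}f}\le\frac12\sigma_f+Ce^{-c\rho}$ for every 1-Lipschitz $f$. For integer $\rho$, iterate this bound $\rho$ times. Since $\sigma_{P_tf}$ is nonincreasing, we obtain $\sigma_{P_tf}\le Ce^{-ct^{1/3}}$.

Let $g=\xi\cdot x$, so that $\|g\|=1$. Equation (8) implies $\|P_{t+1}g\|\le\sigma_{P_tg}$. Therefore

$$\|P_tg\|\le Ce^{-ct^{1/3}}. \tag{20}$$

**Damping the slow modes.** For $\mu\ge0$, put

$$\chi_\mu=\int_0^\infty e^{-\mu t}(g,P_tg)\,dt,\qquad\theta_\mu=2\int_0^\infty e^{-2\mu t}\|P_tg\|^2dt .$$

Then $\chi_0=v(g)$ and $\theta_0=\mathrm{Var}_\xi\le1$. By Eq. (20),

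$$|\chi_\mu-\chi_0|+|\theta_\mu-\theta_0|\le C_0\mu .$$

For $\mu>0$, the semigroup $T_t=e^{-t}P_{t/\mu}$ satisfies the hypotheses of Lemma 4, with the same angle. With $U=g$, its range is $R=1/(\mu\theta_\mu)$.

Choose $\mu=c_1\theta_0^2$, where $0<c_1\le\min(1,1/(2C_0))$. Then $\theta_0/2\le\theta_\mu\le\theta_0$. For $\vartheta<\pi/2$, Lemma 4(ii) bounds $\chi_\mu/\theta_\mu$ and its reciprocal by

$$K(\vartheta)\,l^\alpha,\qquad l=1+\log(2/c_1)+3\log(1/\theta_0).$$

In particular,

$$\frac{C_0\mu}{\chi_\mu}\le2C_0K(\vartheta)\,c_1\theta_0\,l\le2C_0K(\vartheta)\,c_1\big(4+\log(2/c_1)\big).$$

Fix $c_1$, depending only on $\vartheta$, so that the right side is at most $1/2$. Then $\chi_\mu/2\le\chi_0\le3\chi_\mu/2$, and both bounds of Theorem 2 follow.

For $\vartheta=\pi/2$, take $c_1$ to be a universal constant. Lemma 4(i) gives $\chi_0\le(3+l)\theta_0+C_0\mu$, which is the required upper bound. ∎
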